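# Expansions to all orders, with uniform relative error, for the largest eigenvalue of real and complex Jacobi ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta_{\max}$ be the largest eigenvalue of $(\mathbf A+\mathbf B)^{-1}\mathbf B$, where $\mathbf A,\mathbf B$ are independent standard $p\times p$ Wishart matrices, both real or both complex, with $m>p$ and $n\ge p$ degrees of freedom. We assume only that $N=\min(p,m-p)$ is large. We expand the law of $\theta_{\max}$ to all orders in three overlapping zones that cover $(0,1)$. For every $K$, the expansions give both $\mathbb P(\theta_{\max}\le x)$ and $\mathbb P(\theta_{\max}>x)$ with *relative* error $O(N^{-K})$, uniformly in $x,p,m,n$. We also give an explicit corrected Tracy–Widom formula for the tail probability on each side of the spectral edge. Its relative error is $O(N^{-2/3})$ in the real case. In the complex case it is $O(N^{-4/3})$ in the lower tail and in the Tracy–Widom window, and $O(N^{-1})$ in the upper tail. The proofs use a maximum principle for the sigma form of Painlevé VI.

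## 1 Introduction

The real ($\beta=1$) and complex ($\beta=2$) *Jacobi ensembles* have densities on $(0,1)^p$ proportional to
$$\prod_{i=1}^p\theta_i^{\lambda_1}(1-\theta_i)^{\lambda_2}\prod_{i<j}|\theta_i-\theta_j|^\beta,\qquad \lambda_1=\tfrac\beta2(n-p+1)-1,\quad\lambda_2=\tfrac\beta2(m-p+1)-1.\tag{1.1}$$
They describe the eigenvalues of $(\mathbf A+\mathbf B)^{-1}\mathbf B$. The largest eigenvalue $\theta_{\max}$ is Roy's test statistic, so its tail probabilities are $p$-values, for which relative error is the relevant measure of accuracy.

Johnstone [14] proved convergence to the Tracy–Widom law $F_\beta$ at rate $p^{-2/3}$ when $m,n,p$ are proportional. Limit laws under weaker conditions appear in Holcomb and Moreno Flores [13] and Han, Pan and Zhang [11]. Higher corrections were studied by Bornemann [2] for Gaussian and Laguerre ensembles, and by Liu, Mao and Zhang [15] for unitary ensembles. Didier, Gkogkou, Lopez Santander and McLaughlin [7] considered the complex ensemble with $n-p=b_\infty p$ and $m-p=a_\infty p^{1+\nu}$, $\nu\ge0$. Their main theorem states that, for a conformal coordinate $\chi=\chi(x)$ and an explicit $\gamma_2\asymp p^{-2/3}$,
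$$\mathbb P(\theta_{\max}\le x)=F_2(\chi)-\gamma_2F_2''(\chi)+O(p^{-1}),\qquad \chi\text{ bounded below}.\tag{1.2}$$
The error is additive, so (1.2) does not determine probabilities below $1/p$. The lower tail, the real ensemble and the regime $n\gg p$ are not treated there.

A second line of work concerns the tails. Byun, Charlier, Moreillon and Simm [4] found both tails of the complex Jacobi ensemble up to a factor $1+o(1)$, for proportional dimensions and fixed $x$ away from the edge. Wang and Zeng [18] studied lower large deviations for $\beta$-ensembles, including Jacobi ensembles. Borot and Guionnet [3] gave all-order expansions for off-critical one-cut models. Precise estimates for thresholds approaching the edge are due to Deift, Its and Krasovsky [5] (Laguerre, lower tail), Eichelsbacher, Kriecherbauer and Schüler [9] (unitary ensembles, upper tail) and Duan [8] (Gaussian $\beta$-ensembles, lower tail, all orders).

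We prove three results for $\beta\in\{1,2\}$, all uniform in the dimensions once $N=\min(p,m-p)$ is large. First, Theorem 3.1 expands the law to all orders in both tails and in the transition zone. Second, Corollary 3.2 deduces approximations with relative error $O(N^{-K})$ on the whole of $(0,1)$, for any $K$. Third, Theorem 3.3 replaces (1.2) by an explicit formula with relative error and no restriction on $x$, and gives its real counterpart. We know of no earlier approximation of either Jacobi law with these properties.

Instead of Riemann–Hilbert analysis, we use the known Painlevé VI equation for the complex law [10]. We show that its solution is convex and obeys a maximum principle for *ratios*, so that formal solutions yield relative error bounds. The real law is then recovered from a Riccati equation. Reductions of orthogonal to unitary ensembles go back to Tracy and Widom [17], and ours combines the superposition identity of Forrester and Rains [10a] with the differential operator of Adler et al. [1]. Defining a coordinate through the rate function is a standard device of uniform asymptotics [16]. The form of the first complex correction was suggested by [2].

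Section 2 fixes notation and Section 3 states the results. Section 4 derives them from three auxiliary propositions. Section 5 analyzes the differential equations, Section 6 proves the propositions, and Section 7 concludes. Appendix A contains one algebraic computation.

## 2 Preliminaries

### 2.1 Edge scaling

Throughout, $1\le p\le n$ and $m>p$ are integers, and
$$a=m-p,\qquad b=n-p,\qquad M=m+n,\qquad N=\min(p,a).$$
We write $\pi(x)=x(1-x)$ and $\langle s\rangle=1+|s|$. Constants depend only on the order of expansion, and $N$ is always assumed large enough in terms of that order. Put
$$P_\beta^-(x)=\mathbb P(\theta_{\max}\le x),\qquad P_\beta^+=1-P_\beta^-,\qquad G_\beta^-=F_\beta,\qquad G_\beta^+=1-F_\beta .$$
The spectral edges and the edge coordinate are
$$x_\pm=\frac{(\sqrt{n(M-p)}\pm\sqrt{pm})^2}{M^2},\qquad \sigma^3=\frac{4\pi(x_+)^2}{M^2(x_+-x_-)},\qquad s=\frac{x-x_+}\sigma .$$
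The small parameters are
$$k_0=\frac\sigma{x_+},\quad k_1=\frac\sigma{1-x_+},\quad k_2=\frac\sigma{x_+-x_-},\quad \kappa=\sqrt{k_2},\quad h=k_1+k_2,\quad \eta=h^{\beta/2}.$$
Note that $k_0\le k_2$ and that $\varpi:=\pi(x)/\pi(x_+)=(1+k_0s)(1-k_1s)$. Since $x_+\asymp n/M$, $1-x_-\asymp m/M$ and $(x_+-x_-)^2\asymp pmn/M^3$,
$$h^{-3/2}=\frac{a(x_+-x_-)^2}{2x_+(1-x_-)^2}\asymp\frac{ap}m\asymp N .$$

Give $k_0,k_1$ degree $1$ and $\kappa$ degree $\frac12$. A polynomial in $k_0,k_1,\kappa$ has *order $j$* if it is homogeneous of degree $\beta j/2$; it is then $O(\eta^j)$. A function on one side of $x_+$ is *regular* if, for small $h|s|$, it is a convergent power series in $k_0s$, $k_1s$, $(k_2|s|)^{\beta/2}$ with coefficients independent of $p,m,n$.

### 2.2 Rate functions and leading terms

Define the concave function
$$\rho(v)=\frac14\Big(M^2-\frac{b^2}v-\frac{a^2}{1-v}\Big)=\frac{M^2(x_+-v)(v-x_-)}{4\pi(v)} .$$
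On the interval where $\rho\ge0>\rho'$, the function $X(v)=v+\rho/\rho'$ has derivative $2-\rho\rho''/\rho'^2\ge2$. It maps $[v_0,x_+]$ onto $[0,x_+]$, where $v_0=(p+n)/M$. Let $V$ be its inverse.

**For $x<x_+$**, put $w=V-x$, $y_0=\rho(V)$, $\tau=V'$, $H_0=wy_0$, and
$$I=\int_x^{x_+}\frac{H_0}\pi,\qquad \zeta=-(12I)^{1/3},\qquad \epsilon=\frac1w\sqrt{\frac{V(1-x)}{y_0}},\qquad \Xi=\big[\pi^3\rho^3(2\rho'^2-\rho\rho'')\big](V),$$
$$S=\sqrt{M^2w^2+4\pi y_0},\qquad t=\frac{Mw}S,\qquad L=\int_x^{x_+}\frac{S-Mw}{4\pi},$$
$$Q_2^-=\Xi^{-1/24}e^{-I},\qquad Q_1^-=\sqrt{(1+t)Q_2^-}\;e^{-L},$$
$$A_2=\Big(\frac{3(pmn(M-p))^2I}\Xi\Big)^{1/24},\qquad A_1=\sqrt{(1+t)A_2}\;\exp\Big(\frac{|\zeta|^{3/2}}{3\sqrt2}-L\Big).$$
Since $w=-\rho/\rho'$ and $\rho''/\rho'\ge2/(1-V)$ at $V$,
$$H_0(0)=pn,\qquad H_0'=-y_0,\qquad H_0''=\frac{\tau y_0}w,\qquad \frac{\tau(1-x)}{1-V}\le\frac12 .\tag{2.1}$$

**For $x>x_+$**, put $w=x-x_+$, $\Lambda=M\sqrt{(x-x_+)(x-x_-)}$, $\vartheta=\operatorname{arsinh}(\kappa\sqrt s)$, and
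$$I=\int_{x_+}^x\frac\Lambda\pi,\qquad \zeta=(3I/4)^{2/3},\qquad \epsilon=\frac{x(1-x_+)}{w\Lambda},$$
$$Q_2^+=\frac{\pi e^{-I}}{\Lambda^3},\qquad Q_1^+=\sqrt{Q_2^+}\,e^{-\vartheta},\qquad A_2=\varpi\Big(\frac\zeta{s(1+k_2s)}\Big)^{3/2},\qquad A_1=\sqrt{A_2}\,e^{-\vartheta}.$$
At $x_+$, set $\zeta=0$ and $A_\beta=1$. On both sides, $D=w\,d/dx$.

**Lemma 2.1.** *We have $D\log\epsilon\ge\frac14$ for $x<x_+$, and $-2\le D\log\epsilon\le-1$ for $x>x_+$. The functions $\zeta/s$ and $A_2$ are regular with constant term $1$. The functions $\epsilon|s|^{3/2}$ and $w/(\sigma|s|)$ are regular with positive constant terms. In particular, $\epsilon\le C(|s|^{-3/2}+N^{-1})$ on $(0,1)\setminus\{x_+\}$.*

*Proof.* On the left, $2D\log\epsilon=2-\tau-w/(1-x)+w\tau/V$. On the right, $-D\log\epsilon=\frac32+\frac w{2(x-x_-)}-\frac wx$. These give the first claim. Next,
$$\rho(x_++\sigma z)=-\frac{\pi(x_+)}{\sigma^2}\,\frac{z(1+k_2z)}{(1+k_0z)(1-k_1z)},\qquad \Lambda=\frac{2\pi(x_+)}\sigma\sqrt{s(1+k_2s)} .$$
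By the implicit function theorem, $(V-x_+)/(\sigma s)$ is regular with constant term $\frac12$. The other claims follow by substitution, the last one with the monotonicity of $\epsilon$. ∎

The same substitution shows that $\sigma H_0/(\pi(x_+)s^2)$ is regular with constant term $\frac14$. For $\beta=1$ it shows that $t$ and $L/|s|^{3/2}$ are regular, with
$$t=\kappa\sqrt{|s|/2}+O(h|s|),\qquad L=\frac{|s|^{3/2}}{3\sqrt2}-\frac{\kappa s^2}8+O(h|s|^{5/2}).\tag{2.2}$$

### 2.3 The Tracy–Widom laws

Let $q$ be the Hastings–McLeod solution of $q''=sq+2q^3$, and let $u=\int_s^\infty q^2=q'^2-sq^2-q^4$. Then $F_2'/F_2=u$ and $F_1'/F_1=(u+q)/2$ [17].

We use the following facts [6, 12]. One has $q>0>q'$, so $u''>0$. At $+\infty$, $q$ has the same asymptotic series as $\mathrm{Ai}$. At $-\infty$, $q\sim\sqrt{-s/2}\,(1+\frac1{8s^3}+\cdots)$, a series in $s^{-3}$. Both series may be differentiated termwise. In particular,
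$$u=\frac{s^2}4-\frac1{8s}+O(s^{-4})\quad(s\to-\infty),\qquad -\frac{u'}u=2\sqrt s+\frac1s+O(s^{-5/2})\quad(s\to+\infty).\tag{2.3}$$
Up to additive constants and asymptotic series in $|s|^{-3/2}$ (in $s^{-3}$ for $G_2^-$), the tails are
$$\log G_\beta^-\simeq-\frac{\beta|s|^3}{24}-\frac{(2-\beta)|s|^{3/2}}{3\sqrt2}-\frac\beta{16}\log|s|,\qquad \log G_\beta^+\simeq-\frac{2\beta}3s^{3/2}-\frac{3\beta}4\log s .\tag{2.4}$$

## 3 Main results

Let $\mathsf S_p(\lambda_1,\lambda_2)$ be the integral of (1.1), which is Selberg's integral. At the endpoints $0$ and $1$ respectively,
$$P_\beta^-\sim\frac{\mathsf S_p(\lambda_1,0)}{\mathsf S_p(\lambda_1,\lambda_2)}\,x^{\beta pn/2},\qquad P_\beta^+\sim\frac{p\,\mathsf S_{p-1}(\lambda_1,\lambda_2+\beta)}{(\lambda_2+1)\mathsf S_p(\lambda_1,\lambda_2)}\,(1-x)^{\beta(a+1)/2}.$$
The functions $Q_\beta^\pm$ vanish there to the same orders. Let $C_\beta^\pm$ be the resulting limits of $P_\beta^\pm/Q_\beta^\pm$. Put
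$$\gamma_1=\kappa,\qquad \gamma_2=\frac{3k_2-k_0+k_1}{10},\qquad \alpha=\frac{k_2-2k_0+2k_1}5,$$
$$\mathcal E_1=\gamma_1F_1',\qquad \mathcal E_2=\alpha s^2F_2'-\gamma_2F_2'' .$$

**Theorem 3.1.** *Let $\beta\in\{1,2\}$ and $K\ge1$. There are $N_0,s_*,c,\delta>0$, depending only on $K$, such that the following holds whenever $N\ge N_0$.*

*(i) If $\pm s\ge s_*$, then*
$$P_\beta^\pm(x)=C_\beta^\pm Q_\beta^\pm(x)\exp\Big(\sum_{i=1}^{K-1}\Phi_i^\pm(x)+O(\epsilon^K)\Big),\qquad \Phi_i^\pm=O(\epsilon^i).$$
*Here $\Phi_i^-=\int_0^x\epsilon^iR_i^-/w$ and $\Phi_i^+=\int_1^x\epsilon^iR_i^+/w$. The $R_i^\pm$ are algebraic functions given by a finite recursion. For $\beta=2$, $R_i^-=0$ when $i$ is odd.*

*(ii) If $|s|\le N^\delta$, then for both signs*
$$P_\beta^\pm(x)=G_\beta^\pm(s)\exp\Big(\sum_{j=1}^{K-1}\Theta_j^\pm(s)+O\big(N^{-\beta K/3}\langle s\rangle^c\big)\Big).$$
*Here $\Theta_j^\pm$ is a polynomial of order $j$ whose coefficients are fixed functions of $s$ with polynomial growth. The first one is $\Theta_1^\pm=\mp\mathcal E_\beta/G_\beta^\pm$.*

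The zones overlap, and this gives uniform accuracy of any order.

**Corollary 3.2.** *For $\beta\in\{1,2\}$ and every $K$, truncating these expansions gives functions $\widehat P_\beta^\pm$ such that, for $N\ge N_0(K)$,*
$$\sup_{0<x<1}\big|P_\beta^\pm(x)/\widehat P_\beta^\pm(x)-1\big|\le C_KN^{-K}.$$

The first terms can be merged into one formula on each side of the edge. Define
$$B_2^-=\frac{15\zeta}{32}+\frac{\zeta^2F_2'}{4F_2}-\frac{F_2''}{F_2},\qquad B_2^+=4\zeta+\frac{F_2''}{1-F_2},$$
$$B_1^-=\frac{F_1'}{F_1}-\frac{\zeta^2}8-\sqrt{|\zeta|/8},\qquad B_1^+=\sqrt\zeta-\frac{F_1'}{1-F_1}.$$
By Section 2.3, on their respective half-lines,
$$B_2^-=O(\langle\zeta\rangle^{-2}),\qquad B_2^+=O(\langle\zeta\rangle^{-1/2}),\qquad B_1^\pm=O(\langle\zeta\rangle^{-1}),\tag{3.1}$$
and their derivatives decay one power faster at infinity.

**Theorem 3.3.** *There are absolute constants $N_0,C$ such that, for $N\ge N_0$ and every $x\in(0,1)$ with $\pm(x-x_+)\ge0$,*
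$$P_\beta^\pm(x)=G_\beta^\pm(\zeta)\,A_\beta(x)\,\big(1+\gamma_\beta B_\beta^\pm(\zeta)+r\big),$$
*where*
$$|r|\le C\begin{cases}N^{-2/3},&\beta=1,\\ N^{-4/3},&\beta=2,\ x\le x_+,\\ \min\{N^{-4/3}\langle\zeta\rangle^{1/2},\,N^{-1}\},&\beta=2,\ x\ge x_+.\end{cases}$$

**Remark 3.4.** In the regime of [7], $N\asymp p$. The coordinate $\chi$ in (1.2) is the analytic continuation of $\zeta$ from the right of $x_+$, so $\chi=s+\alpha s^2+O(h^2|s|^3)$. The coefficient $\widehat C_pp^{-2/3}$ of [7] equals $\gamma_2$. Hence Theorem 3.1(ii), with monotonicity for $s>N^\delta$, improves the remainder in (1.2) to $O(p^{-4/3})$. On the left, the proof below gives $\zeta=\chi-\gamma_2\chi^2/4+O(h^2|\chi|^3)$. So $F_2(\chi)$ loses relative accuracy at $\chi\asymp-N^{1/6}$, which is why a different coordinate is needed there.

**Remark 3.5.** The case $n<p$ reduces to ours because $(p,m,n)$ and $(n,m+n-p,p)$ give the same $\theta_{\max}$ in law [14]. Exchanging $m$ and $n$ gives the corresponding results for $1-\theta_{\min}$, when $\min(p,n-p)$ is large.

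## 4 Proofs of the main results

We use three propositions, proved in Section 6. In each, $K$ is arbitrary. The $R_i^\pm$ are regular algebraic functions, bounded by constants that depend only on $i$.

**Proposition 4.1.** *For $s\le-s_*$,*
$$D\log(P_\beta^-/Q_\beta^-)=\sum_{1\le i<K}\epsilon^iR_i^-+O(\epsilon^K).$$
*For $\beta=2$, only even $i$ occur.*

**Proposition 4.2.** *For $s\ge s_*$ we have $-\log P_\beta^-\le Cs^2e^{-\beta I/4}$. Moreover, $\log(P_\beta^+/Q_\beta^+)-\sum_{1\le i<K}\Phi_i^+$ is within $O(\epsilon^K)$ of a number independent of $x$.*

**Proposition 4.3.** *There are $c,\delta>0$ such that, for $|s|\le N^\delta$,*
$$\frac d{ds}\log P_\beta^-=\frac{F_\beta'}{F_\beta}\Big(1+\sum_{1\le j<K}m_j(s)+O(\eta^K\langle s\rangle^c)\Big).$$
*Here $m_j$ has order $j$ and coefficients of polynomial growth, and $m_1F_\beta'/F_\beta=(\mathcal E_\beta/F_\beta)'$.*

### 4.1 Expansions to all orders

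*Proof of Theorem 3.1.* By Lemma 2.1, the integral of $\epsilon^i/w$ from $x$ to the endpoint on the same side is at most $4\epsilon(x)^i$. Part (i) follows by integrating Proposition 4.1 from $0$, and by letting $x\to1$ in Proposition 4.2 to identify the constant.

For (ii), let $T=N^\delta$ with $\delta$ small, and let $|s|\le T/2$. Integrate Proposition 4.3 from $s$ to $T$. By Proposition 4.2, the value of $-\log P_\beta^-$ at $T$ is at most $\exp(-(\beta/3+o(1))T^{3/2})$. By (2.4), this is smaller than $-\log F_\beta(s)$ by a factor decaying faster than any power of $N$. The same holds for the integrals over $(T,\infty)$ of the terms of the expansion. Also,
$$\int_s^\infty\langle z\rangle^c\,\frac{F_\beta'}{F_\beta}(z)\,dz\le C\langle s\rangle^c\,|\log F_\beta(s)| .$$
Hence
$$\log P_\beta^-=\log F_\beta(s)\,\Big(1+\sum_{j<K}\widetilde m_j+O(\eta^K\langle s\rangle^c)\Big),$$
with $\widetilde m_j$ of order $j$ and polynomial growth. This gives (ii) for $P_\beta^-$. For $P_\beta^+$, apply Taylor's formula to $z\mapsto\log(1-\exp(-e^z))$, whose derivatives are all bounded. ∎

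*Proof of Corollary 3.2.* Apply (ii) at order $3K+3$, and decrease $\delta$ so that $c\delta\le1$. This covers $|s|\le N^\delta$. For $\pm s>N^\delta$ we have $\epsilon\le CN^{-\min(3\delta/2,1)}$, so (i), taken to high enough order, gives $\widehat P_\beta^\pm$. There $P_\beta^\pm\le\frac12$, and we take $\widehat P_\beta^\mp=1-\widehat P_\beta^\pm$. ∎

### 4.2 The explicit formula

*Proof of Theorem 3.3.* Fix a side and put $\Delta=\log\big(P_\beta^\pm/(G_\beta^\pm(\zeta)A_\beta)\big)$. Let $i_*=2$ on the complex lower side, and $i_*=1$ otherwise. Let $\nu(s)=\langle s\rangle^{1/2}$ on the complex upper side, and $\nu=1$ otherwise.

**Two descriptions of $\Delta$.** By Theorem 3.1(ii), Lemma 2.1 and (2.2), for some $c\ge2$ and $\delta>0$,
$$\Delta=\Delta_1+\Delta_2+O(\eta^3\langle s\rangle^c),\qquad|s|\le N^\delta,\tag{4.1}$$
with $\Delta_j$ of order $j$. Put $\Delta_0=0$ and $d=\max(c+1,1/\delta)$, and fix $K\ge2d$.

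By (2.4), $G_\beta^\pm(\zeta)A_\beta$ is a constant times $Q_\beta^\pm$ times the exponential of an asymptotic series in $|\zeta|^{-3i_*/2}$. Now use Theorem 3.1(i), and expand the regular functions in it through order $2$. For $s_*\le|s|\le c_0/h$, with $c_0$ small, we obtain
$$\Delta=c_*+\sum_{j=0}^2\Pi_j(s)+O(|s|^{-3K/2})+O\Big(\eta^3\int_1^{|s|}z^{3(\beta-i_*)/2}\frac{dz}z\Big).\tag{4.2}$$
Here $c_*$ is independent of $s$. Each $\Pi_j$ is a combination of the powers $|s|^{(\beta j-3i)/2}$, $i_*\le i<K$, with coefficients of order $j$. No logarithms arise, because $\beta j\ne3i$. The last remainder is both $O(\eta^2\nu(s))$ and $O(\eta^3s^2)$.

**Matching.** Take $|s|$ large and $s'$ between $s$ and $2s$. Replacing $(p,m,n)$ by $(lp,lm,ln)$, $l\in\mathbb N$, multiplies a polynomial of order $j$ by $l^{-\beta j/3}$. On a fixed ray of this kind, choose $l$ with $\eta\asymp|s|^{-d}$. Then (4.1) and (4.2) both apply, and
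$$\sum_{j=0}^2[\Delta_j-\Pi_j]_s^{s'}=O(\eta^3|s|^c).$$
Using $l$, $8l$ and $27l$ and inverting a Vandermonde matrix, we get
$$[\Delta_j-\Pi_j]_s^{s'}=O\big(\eta^j|s|^{-1-(2-j)d}\big).\tag{4.3}$$
The pairs $(x_-,x_+)$ are dense in $\{0<x_-<x_+<1\}$. So finitely many rays determine a polynomial of order $j$, and (4.3) holds uniformly in all parameters. Summing over dyadic intervals gives
$$\Delta_j-\Pi_j=c_j+O\big(\eta^j|s|^{-1-(2-j)d}\big),\qquad c_j=O(\eta^j).\tag{4.4}$$
In particular, $\Delta_1$ is bounded and $\Delta_2=O(\eta^2\nu(s))$.

For $|s|\le s_0:=\eta^{-1/d}$, the remainder in (4.1) is $O(\eta^2)$. For $|s|\ge s_0$, the remainders in (4.4) and the term $|s|^{-3K/2}$ are $O(\eta^2)$. Comparing (4.1) and (4.2) at $|s|=s_0$ gives $c_*-\sum_jc_j=O(\eta^2\nu(s_0))$. Therefore
$$\Delta=\Delta_1(s)+O(\eta^2\nu(s)),\qquad|s|\le c_0/h .\tag{4.5}$$

**Identification of $\Delta_1$.** For $\beta=1$, the formula for $\Theta_1^\pm$, (2.2) and the definition of $\vartheta$ give $\Delta_1=\gamma_1B_1^\pm(s)$.

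For $\beta=2$, write $\zeta=s+z_1s^2+\cdots$ and $\log A_2=z_2s+\cdots$. Then
$$\Delta_1=\mp\frac{(\alpha-z_1)s^2F_2'-\gamma_2F_2''}{G_2^\pm}-z_2s .$$
By (2.3) and (2.4), boundedness forces $(z_1,z_2)=(\alpha-\gamma_2/4,\,-15\gamma_2/32)$ on the left and $(z_1,z_2)=(\alpha,-4\gamma_2)$ on the right. Thus $\Delta_1=\gamma_2B_2^\pm(s)$.

Since $\zeta-s=O(hs^2)$ and $s^2(B_\beta^\pm)'(s)=O(\nu(s))$, we may replace $B_\beta^\pm(s)$ by $B_\beta^\pm(\zeta)$ in (4.5).

Finally, consider $|s|\ge c_0/h$. There $\Delta$ varies by $O(h^{3i_*/2})$, by Theorem 3.1(i), (2.4) and the monotonicity of $\epsilon$ and $\zeta$. By (3.1), $\gamma_\beta B_\beta^\pm(\zeta)$ obeys the same bound. Exponentiating proves the theorem. ∎

## 5 Analysis of the differential equations

Put
$$H=\pi\,(\log P_2^-)',\qquad y=-H',\qquad v=x+H/y .$$
Since $P_2^-$ is a polynomial, $H$ is analytic on $[0,1]$ and positive on $[0,1)$. Also $H(0)=pn$, and $H$ has a zero of order exactly $a+1$ at $1$.

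### 5.1 Reduction of the real ensemble

**Lemma 5.1.** *We have $y>0$ on $(0,1)$. There is a smooth $\psi>0$ such that*
$$(\log P_1^-)'=\frac{H+H_1}{2\pi},\qquad H_1=\sqrt{\pi y}\,e^{-\psi},\qquad \pi\psi'=\frac M2(v-x)-\sqrt{\pi y}\,\sinh\psi .\tag{5.1}$$
*The function $\sqrt{\pi y}\,e^\psi$ is analytic at $0$, with value $p+n+1$.*

*Proof.* Let $f(\theta)=\theta^{(b-1)/2}(1-\theta)^{(a-1)/2}$ and $g=\pi f^2$, and let $\mathsf V$ denote the Vandermonde product. Let $Z_k$ and $T_k$ be the integrals of $\mathsf V\prod f$ and $\mathsf V^2\prod g$ over $0<\theta_1<\dots<\theta_k<x$. Thus $P_1^-\propto Z_p$ and $P_2^-\propto T_p$.

In $L^2((0,x),g)$, let $\Pi$ be the projection onto polynomials of degree less than $p$, with kernel $\mathcal K$. Let $\mathbf p=\theta^p-\Pi\theta^p$. Let $\mathbf q$ be the monic orthogonal polynomial of degree $p-1$, divided by its squared norm. Differentiating the orthogonality relations gives
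$$\partial_x\mathbf p=-g(x)\mathbf p(x)\mathcal K(\cdot,x),\qquad \partial_x\mathbf q=-g(x)\mathbf q(x)\mathcal K(\cdot,x).\tag{5.2}$$
Integration by parts along $\sum\pi(\theta_i)\partial_i$ gives $H=pn-M\,\mathbb E[\sum\theta_i\mid\theta_{\max}\le x]$ for the complex ensemble. This expectation is minus the subleading coefficient of $\mathbf p$. So (5.2) yields
$$y=Mg(x)\mathbf p(x)\mathbf q(x)>0 .$$
The Christoffel–Darboux formula, (5.2) and $T_p'/T_p=g\mathcal K(x,x)$ give
$$\frac d{dx}\log\frac{\mathbf p(x)}{\mathbf q(x)}=\frac{\mathcal K(x,x)}{\mathbf p(x)\mathbf q(x)}=\frac{M(v-x)}\pi .\tag{5.3}$$

For $2k$ or $2k+1$ ordered points, the superposition identity [10a] states that
$$\sum_{|E|=k}\mathsf V(\theta_E)\mathsf V(\theta_{E^c})=2^k\,\mathsf V(\theta_{\rm odd})\mathsf V(\theta_{\rm even}).$$
Apply it to $Z_p^2$, $Z_{p+1}^2$ and $Z_pZ_{p+1}$, and integrate out the odd points. This produces a determinant in the primitives of $f,\theta f,\theta^2f,\dots$.

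Now $(\pi f\theta^j)'/f$ is a polynomial of degree $j+1$ with leading coefficient $-(j+1+\frac{a+b}2)$. So the columns may be replaced by $\pi f,\pi f\theta,\dots$ and $\int_0^\theta f$. Put $\phi=(\pi f)^{-1}\int_0^\theta f$ and $c_k=\prod_{j=1}^k(j+\frac{a+b}2)$. Andréief's identity gives
$$\frac{Z_p^2}{T_p}=\frac{2^p}{c_{p-1}}(\phi,\mathbf q),\qquad \frac{Z_{p+1}^2}{T_p}=\frac{2^{p+1}}{c_p}(\phi,\mathbf p),\qquad \frac{Z_pZ_{p+1}}{T_p}=\frac{2^p}{c_p}\big[\pi f(\phi-\Pi\phi)\big](x).$$
By (5.2), $\partial_x(\phi,\mathbf q)=[g\mathbf q(\phi-\Pi\phi)](x)$, and likewise for $\mathbf p$. Since $c_p/c_{p-1}=M/2$, the functions $\widehat Z_k=Z_k/\sqrt{T_p}$ satisfy
$$\widehat Z_p'=\tfrac M4f\mathbf q\,\widehat Z_{p+1},\qquad \widehat Z_{p+1}'=f\mathbf p\,\widehat Z_p .$$
Hence $H_1=2\pi\widehat Z_p'/\widehat Z_p$ and $H_1^*=2\pi\widehat Z_{p+1}'/\widehat Z_{p+1}$ are positive, with product $\pi y$. Setting $e^{2\psi}=H_1^*/H_1$ and using (5.3) gives (5.1).

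Scaling the integrals at $0$ shows that $H_1^*$ is analytic there, with value $(p+1)(n+1)-pn$. So $\psi\to+\infty$ at $0$. As $\psi'>0$ at any zero of $\psi$, we get $\psi>0$. ∎

### 5.2 Painlevé VI and a maximum principle

By [10], the function $\Sigma=-H-\frac{M^2}4x+\frac{M^2+a^2-b^2}8$ satisfies
$$\Sigma'(\pi\Sigma'')^2+\Big(\Sigma'[2\Sigma-(2x-1)\Sigma']+\tfrac{M^2(a^2-b^2)}{16}\Big)^2=\Big(\Sigma'+\tfrac{M^2}4\Big)^2\Big(\Sigma'+\tfrac{(a+b)^2}4\Big)\Big(\Sigma'+\tfrac{(a-b)^2}4\Big).$$
Expanding and dividing by $\Sigma'$ turns this into
$$\pi(x)^2H''^2=4y^2\pi(v)\big(y-\rho(v)\big)=\mathcal G_2+\mathcal G_3,\tag{5.4}$$
$$\mathcal G_2=M^2\big(H+(x-x_+)y\big)\big(H+(x-x_-)y\big),\qquad \mathcal G_3=4y(H+xy)\big((1-x)y-H\big).$$
These are homogeneous in $(H,H')$, of degrees $2$ and $3$. At $x=0$ the right side of (5.4) is $((p+n)y-MH)^2$, so $v(0)=v_0$. Note also that $v'=(v-x)H''/y$.

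**Lemma 5.2.** *On $(0,1)$, $H$ is convex, $v$ is increasing, and $x<v<1$.*

*Proof.* Differentiate (5.4) and cancel $H''$. At a zero of $H''$ with $v<1$, we get $y=\rho(v)$ and
$$\pi(x)^2H'''=-2y\pi(v)\big(\rho(v)+(v-x)\rho'(v)\big).$$
If $\rho'(v)<0$, this has the sign of $X(v)-x$.

Near $1$ we have $H''>0$ and $v\uparrow1$. Suppose that $(x_1,x_2)$ is the rightmost maximal interval on which $H''<0$. At $x_2$ we have $v<1$ and $H'''\ge0$. This forces $\rho'(v)<0$ and $X(v)\ge x_2$. Since $v$ decreases on the interval, $v(x_1)>v(x_2)>v_0$. So $x_1>0$ and $H''(x_1)=0$.

Also $4y(x_1)<4y(x_2)<M^2-b^2$. If $v(x_1)\ge1$, the right side of (5.4) at $x_1$ is at least $y^2(b^2(v-1)^2+a^2v)>0$, which is impossible. So $v(x_1)<1$ and $X(v(x_1))>x_2>x_1$. Then $H'''(x_1)>0$, a contradiction. ∎

Write $\mathcal R[\widetilde H]=\pi^2\widetilde H''^2-\mathcal G_2[\widetilde H]-\mathcal G_3[\widetilde H]$.

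**Lemma 5.3.** *Let $\widetilde H>0$ be $C^2$ on a subinterval of $(0,1)$.*

*(a) If $\mathcal R[\widetilde H]\le0$, then $H/\widetilde H$ has no interior local maximum larger than $1$.*

*(b) If $\mathcal R[\widetilde H]\ge0$ and $\widetilde H''\ge0$, then $H/\widetilde H$ has no interior local minimum smaller than $1$.*

*Proof.* At an extremum with value $r$, we have $(H,H')=r(\widetilde H,\widetilde H')$. By homogeneity,
$$r^2\mathcal R[\widetilde H]=\pi^2(r^2\widetilde H''^2-H''^2)+(1-1/r)\,\mathcal G_3[H],$$
and $\mathcal G_3[H]=4y^3\pi(v)>0$. At a maximum, $0\le H''\le r\widetilde H''$. At a minimum, $H''\ge r\widetilde H''\ge0$. ∎

### 5.3 A priori bounds

Set $U=\sigma H/\pi(x_+)$, $Y=-dU/ds$ and $\ell=U+sY$. In the variable $s$, equation (5.4) reads
$$\varpi^2U''^2=4\ell(Y+k_2\ell)+4Y(Y+k_0\ell)(Y-k_1\ell).\tag{5.5}$$
Let $U_0=\sigma H_0/\pi(x_+)$. For $x\ge x_+$, (5.4) and convexity give
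$$-\pi(x)\,y'/y=\sqrt{\Lambda(v)^2+4y\pi(v)}\ge\Lambda(v)\ge\Lambda(x).\tag{5.6}$$

**Lemma 5.4.** *For $s\le0$ we have $U_0\le U\le U_0+C$. For $s\ge0$ we have $Y\le Ce^{-I}$.*

*Proof.* The ratio $H/H_0$ equals $1$ at $0$ and tends to $\infty$ at $x_+$. Since $\mathcal R[H_0]=\pi^2H_0''^2$, Lemma 5.3(b) gives $H\ge H_0$.

Next let $z=(v-x_+)/\sigma$. By (5.6), $dz/ds\ge(z-1)\sqrt z$ for $0\le s\le1$, whenever $z\ge1$. Since $z$ does not blow up on $[0,1]$, we get $z(0)\le C$.

The maximum of $H-H_0$ on $[0,x_+]$ is attained at an interior point, where $y=y_0$ and $0\le H''\le H_0''$. If $s>-1$ there, then $U=Y(z-s)\le C$, and we are done.

Otherwise, note that $\pi(v)(y-\rho(v))$ is a convex quadratic in $v$. It vanishes at $V$, with slope $\pi(V)y/w$. Since $y(v-V)=H-H_0$, (5.4) and (2.1) give
$$H-H_0\le\frac{\pi(x)^2\tau^2}{4\pi(V)w}\le\frac{\pi(V)}{4w}.$$
The right side increases with $x$, by (2.1), and is $O(\pi(x_+)/\sigma)$ at $s=-1$. This proves $U\le U_0+C$.

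Finally, convexity gives $Y(0)\le U(-1)\le C$, and we integrate (5.6). ∎

## 6 Proofs of auxiliary results

### 6.1 The lower zone: proof of Proposition 4.1

**Bounded coefficients.** Put
$$t_1=\frac wV,\quad t_2=\frac{w\tau}{1-V},\quad t_3=\frac w{1-x},\quad r_j=(w\tau)^{j-1}\frac{\rho^{(j)}(V)}{\rho'(V)}\ \ (j\ge2),\quad \xi=\frac xV=1-t_1 .$$
We have $0<\tau,t_1,t_2,t_3\le1$ and $r_2=1-2\tau$. Also $|r_j|\le j!$, because $|\rho^{(j)}|\le\frac{j!}2|\rho''|\min(V,1-V)^{2-j}$.

Let $\mathscr R^-$ be the ring of polynomials in $\tau$, the $t_i$ and the $r_j$. Its elements are uniformly bounded and regular. The values of $D\log$ on $w,\ y_0,\ V,\ 1-V,\ 1-x,\ \tau$ are, respectively,
$$\tau-1,\qquad-\tau,\qquad\tau t_1,\qquad-t_2,\qquad-t_3,\qquad(1-\tau)r_2+r_2^2-r_3 .$$
Also $Dr_j=r_{j+1}+((j-1)D\log(w\tau)-r_2)r_j$. So $D$ preserves $\mathscr R^-$, and $D\log\epsilon\in\mathscr R^-$.

**The complex case.** Let $\widetilde H=H_0(1+\tau f)$, and put
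$$f_1=\frac{D(y_0w\tau f)}{y_0w\tau},\qquad f_2=\frac{D(y_0\tau f_1)}{y_0\tau}.$$
The corresponding quantities are
$$\widetilde y=y_0(1-\tau f_1),\qquad \widetilde H''=H_0''(1+f_2),\qquad \widetilde v=V+w\tau\,\frac{f+f_1}{1-\tau f_1}.$$
Expanding $\pi$ and $\rho$ at $V$ gives $\mathcal G_2+\mathcal G_3=4y_0^3\pi(V)\tau\,(f+\mathcal Q)$. Here $\mathcal Q$ is a polynomial in $f,f_1$ over $\mathscr R^-$, with terms of degrees $2$ and $3$ only.

Put $f=\xi^2\varphi$, so that $f_1$ contains a factor $\xi$. Then
$$\frac{\mathcal R[\widetilde H]}{4y_0^3\pi(V)\tau\xi^2}=\epsilon^2\varphi_1(1+f_2)^2-\varphi-\widetilde{\mathcal Q}(\varphi,D\varphi),\qquad \varphi_1=\frac{\tau+t_2}4,\tag{6.1}$$
where $\widetilde{\mathcal Q}$ is of the same type as $\mathcal Q$. Setting (6.1) equal to zero determines, recursively, a formal solution $\sum_{i\ge1}\epsilon^{2i}\varphi_i$ with $\varphi_i\in\mathscr R^-$.

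Let $\epsilon_*$ be the value of $\epsilon$ at $s=-s_*$, and take
$$\varphi^\pm=\sum_{i\le K}\epsilon^{2i}\varphi_i\pm c_1(\epsilon/\epsilon_*)^{2K+2}.$$
For these functions, (6.1) equals
$$O(\epsilon^{2K+2})\mp c_1(\epsilon/\epsilon_*)^{2K+2}\big(1+O(c_1+\epsilon_*^2)\big).$$
Choose $c_1$ small and then $s_*$ large. The residuals then have signs $\mp$, and both functions $\widetilde H^\pm$ are positive and convex. They equal $H$ at $0$. They enclose $H$ at $s=-s_*$, since $H/H_0=1+O(s_*^{-2})$ there by Lemma 5.4. By Lemma 5.3 they enclose $H$ on the whole interval. Thus
$$H=H_0(1+\tau\xi^2\varphi),\qquad\varphi=\sum_{i\le K}\epsilon^{2i}\varphi_i+O(\epsilon^{2K+2}).\tag{6.2}$$
It follows that $D\log(P_2^-e^I)=\tau\xi\varphi/\epsilon^2$, whose leading term is $\tau^2\pi(x)/(4\pi(V))$.

Since $\pi\rho$ is quadratic, $\pi\rho'''+3\pi'\rho''=6\rho'$. Hence, at $V$,
$$\pi\,(2\rho'^2-\rho\rho'')\,\frac{d\log\Xi}{dV}=\frac{6\rho'^3}\rho\,(\pi-\pi'w-w^2)=\frac{6\rho'^3}\rho\,\pi(x).$$
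As $2\rho'^2-\rho\rho''=\rho'^2/\tau$, the leading term equals $-\frac1{24}D\log\Xi$. This proves the complex case.

**The real case.** By convexity, $y$ lies between the forward and backward difference quotients of $-H$. Use the step $\xi w\epsilon^K$, which is at most $x\epsilon^K$, and apply (6.2). This shows that $y/y_0$ and $(v-x)/w$ have expansions to all orders in $\epsilon^2$ over $\mathscr R^-$, with leading term $1$.

Put $z=2\sqrt{V(1-x)y_0}/S$, so that $t^2+\xi z^2=1$. Then $z\le2$. This is clear if $\xi\ge\frac12$. Otherwise $w\ge V/2$ and $y_0\le pn/v_0\le M^2V/4$, which gives the same bound.

Adjoin $t$, $z$ and $(1+t)^{-1}$ to $\mathscr R^-$. The ring remains bounded, regular and closed under $D$, because
$$D\log S=t^2D\log w+\tfrac12z^2\big(D\xi+\xi D\log(V(1-x)y_0)\big).$$
Write $\psi=\psi_0+\phi$, where $\tanh\psi_0=t$. Then $\xi D\psi_0\in\mathscr R^-$, and (5.1) becomes
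$$\epsilon z\xi\,(D\psi_0+D\phi)=t\,\frac{v-x}w-\sqrt{y/y_0}\,(t\cosh\phi+\sinh\phi).\tag{6.3}$$
This has a formal solution $\sum_{i\ge1}\epsilon^i\phi_i$ over $\mathscr R^-$, with $\phi_1=-z\xi D\psi_0$.

Let $E$ be $\phi$ minus the terms with $i<K$. As long as $|E|\le1$,
$$\epsilon z\xi\,DE=-\lambda E+O(\epsilon^K),\qquad\lambda\ge c>0 .$$
By Lemma 5.1, $\phi$ is smooth at $0$, with $\phi(0)=\log(1+\frac1{p+n})$. Since $\xi(0)=0$, we get $E(0)=O(\epsilon^K)$. At a first point where $|E|=C_1\epsilon^K$, we would have $E\,DE\ge0$, because $\epsilon$ increases. This is impossible when $C_1$, and then $s_*$, are large. So $E=O(\epsilon^K)$.

Finally, by (5.1),
$$D\log\frac{P_1^-}{\sqrt{P_2^-}}=\frac{z\sqrt{y/y_0}\;e^{-\phi}}{2\epsilon(1+t)}.$$
The term in $\epsilon^{-1}$ is $-DL$. The term in $\epsilon^0$ is $\frac12(1-t)D\psi_0=\frac12D\log(1+t)$. This proves the real case. ∎

### 6.2 The logarithmic derivative in the upper zone

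For $x>x_+$, put
$$e_1=\frac wx,\qquad e_2=\frac w{x-x_-},\qquad \xi=\frac{1-x}{1-x_+},\qquad e_3=\frac{1+e_2}2-e_1 .$$
Let $\mathscr R^+$ be the ring generated by $e_1$, $e_2^{\beta/2}$ and $\xi$. It is bounded, regular and closed under $D$. We have $D\log\epsilon=-1-e_3$ and $DI=1/(\epsilon\xi)$.

Define $f$ and $\Gamma$ by
$$-D\log H=\frac\Gamma{\epsilon\xi},\qquad\Gamma=1+\epsilon(1-\xi+\xi f).\tag{6.4}$$
Since $\epsilon(1)=1/a$ and $H$ vanishes to order $a+1$, the function $f$ is smooth at $1$. Put $\mu=w^2y/\pi=s^2Y/\varpi$.

**Lemma 6.1.** *For $s\ge s_*$, we have $\mu\le Cs^2e^{-I/2}$ and $s^ce^{-I/4}=O(\epsilon^K)$ for every fixed $c$. Moreover $f=\sum_{i<K}\epsilon^if_i+O(\epsilon^K)$, with $f_i\in\mathscr R^+$ and $f_0=1+e_2-e_1$.*

*Proof.* Lemma 5.4 gives $\mu\le Cs^2e^{-I}/\xi$. Where $\epsilon\le\frac12$ we have $DI\ge2D\log(1/\xi)$, so $1/\xi\le2e^{I/2}$. Lemma 2.1 gives $s\le C/\epsilon$. It also gives $D(1/\epsilon)\le2DI$, so $I\ge1/(2\epsilon)$. This proves the first two bounds.

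By (6.4), $v-x=w\epsilon\xi/\Gamma$ and $y=H\Gamma\Lambda/\pi$. Put $\Psi(z)=\big(\sqrt{(1+z)(1+e_2z)}-1\big)/z$. Then (5.6) gives
$$-D\log y=\frac1{\epsilon\xi}+\frac{\Psi(\epsilon\xi/\Gamma)}\Gamma+\mu_1,\qquad0\le\mu_1\le2(1+\epsilon\xi/\Gamma)\,\epsilon\xi\mu .\tag{6.5}$$
Equivalently,
$$f=e_3+\frac{D\Gamma+\Psi(\epsilon\xi/\Gamma)}\Gamma+\mu_1 .\tag{6.6}$$
Dropping $\mu_1$ determines the $f_i$ recursively.

Let $E=\epsilon^{-K}(f-\sum_{i<K}\epsilon^if_i)$. At $x=1$, (6.6) reduces to $(1+2\epsilon)f=f_0$, so $E(1)=O(1)$. Wherever $\epsilon|E|\le1$, subtracting the two equations gives
$$(1+O(\epsilon))E=\frac{\epsilon\xi}\Gamma\,DE+O(1).$$
At the largest point where $|E|=C_1$, we would have $E\,DE\le0$. This is impossible when $C_1$, and then $s_*$, are large. ∎

### 6.3 The transition zone: proof of Proposition 4.3

Let $\mathscr P$ be the class of smooth functions on $\mathbb R$ all of whose derivatives have polynomial growth.

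**The complex case.** Substitute $U=ue^\phi$ into the left side minus the right side of (5.5), and divide by $2uu''e^{2\phi}$. Call the result $\mathcal N[\phi;k]$. It is a polynomial in $k=(k_0,k_1,k_2)$, $e^\phi$, $\phi'$, $\phi''$ with coefficients in $\mathscr P$. We have $\mathcal N[0;0]=0$, and the linearization there is
$$\mathcal T\phi=\phi''+\Big(\frac{2u'}u-\frac{u'''}{u''}\Big)\phi'-\frac{2q^6}{uu''}\,\phi .$$
The coefficient of $\phi'$ is asymptotic to $-2\sqrt s$ at $+\infty$ and is $O(1/|s|)$ at $-\infty$. The coefficient of $\phi$ is negative, and asymptotic to $-2|s|$ at $-\infty$.

Let $\varkappa=\langle s\rangle$ for $s\le0$ and $\varkappa=\langle s\rangle^{-1/2}$ for $s>0$. For each even $c\ge2$, taking $C_c$ large, the function $\omega=C_c+s^c$ therefore satisfies
$$\mathcal T\omega\le-c'\varkappa\omega,\qquad c'>0 .\tag{6.7}$$
It follows that $\mathcal T$ is a bijection of $\mathscr P$. For existence, solve Dirichlet problems on growing intervals, bound the solutions by a multiple of $\omega$, and pass to the limit. The equation then bounds the derivatives. For uniqueness, compare with $\omega$ for a larger $c$.

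So $\mathcal N=0$ has a unique formal solution $\sum_{j\ge1}\phi_j$, with $\phi_j$ of order $j$ and coefficients in $\mathscr P$. Let $\widetilde\phi=\sum_{j<K}\phi_j$.

There is $c_1\ge2$ with the following property. Whenever $h\langle s\rangle^{c_1}$ is small, the first two derivatives of $\widetilde\phi$, and $\widetilde\phi$ itself, are $O(h\langle s\rangle^{c_1})$. Moreover, for every small constant multiple $\chi$ of $\omega$,
$$\mathcal N[\widetilde\phi+\chi;k]=\mathcal N[\chi;0]+O(h^K\langle s\rangle^{c_1})+O(h\langle s\rangle^{c_1}|\chi|).$$
We also have
$$\mathcal N[\chi;0]=\mathcal T\chi+O(\varkappa\chi^2).$$
To see this, put $r=-u'/u-\chi'$, so that
$$\mathcal N[\chi;0]=\frac u{2u''}\big\{(r^2-r')^2-4r(1+sr)-4ue^\chi r^3\big\}.$$
Now use $\chi^{(i)}=O(|\chi|\langle s\rangle^{-i})$ together with the following sizes:

- for $s\ge0$: $r\asymp\langle s\rangle^{1/2}$, $u/u''\asymp\langle s\rangle^{-1}$, and $u$ decays rapidly;
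- for $s\le0$: $r\asymp\langle s\rangle^{-1}$, $r'=O(\langle s\rangle^{-2})$, and $u\asymp u/u''\asymp\langle s\rangle^2$.

Choose an even $c\ge K(c_1+3)$, and put $T=h^{-K/(c+1)}$ and $\chi=C_1h^K\omega$. Then $hT^{c_1+3}\le1$, and $\chi=O(1/T)$ on $[-T,T]$. By (6.7), for large $C_1$, the residuals of $ue^{\widetilde\phi\pm\chi}$ have signs $\mp$ on this interval. Both functions are convex there.

It remains to check the endpoints. Put $E=\log(U/u)-\widetilde\phi$.

- Lemma 5.4 and (2.3) give $E(-T)=O(T^{-2})$, while $\chi(-T)\asymp T^{-1}$.
- Lemma 6.1, (6.4) and (2.3) give $E'(T)=O(T^{-5/2})$, while $\chi'(T)\asymp T^{-2}$.

So a positive maximum of $E-\chi$, or a negative minimum of $E+\chi$, would be interior. Lemma 5.3 excludes both. Hence
$$U=u\exp\big(\widetilde\phi+O(h^K\langle s\rangle^c)\big),\qquad|s|\le T .\tag{6.8}$$
Since $\frac d{ds}\log P_2^-=U/\varpi$, this is the required expansion. The term $m_1$ is computed in Appendix A.

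**The real case.** Apply (6.8) at order $2K$, and use convexity with difference quotients of step $h^K$. We obtain an expansion of $Y/q^2$ of the same kind, with leading term $1$, on $|s|\le T=h^{-\delta}$ for small $\delta$. In the variable $s$, (5.1) reads
$$\psi'=\frac{\kappa U}{\varpi Y}-\sqrt{\frac Y\varpi}\,\sinh\psi,\qquad \frac d{ds}\log P_1^-=\frac U{2\varpi}+\frac12\sqrt{\frac Y\varpi}\,e^{-\psi}.\tag{6.9}$$
The operator $d/ds+q$ is a bijection of $\mathscr P$, with inverse $g\mapsto\int_{-\infty}^se^{-\int_z^sq}g(z)\,dz$. So the first equation has a formal solution $\sum_{j\ge1}\psi_j$, with $\psi_j$ of order $j$. Painlevé II shows that $\psi_1=\kappa(q-q'/q)$ solves $\psi_1'+q\psi_1=\kappa u/q^2$.

The error $E=\psi-\sum_{j<K}\psi_j$ satisfies
$$E'=-\lambda E+O(\eta^K\langle s\rangle^c),\qquad\lambda\ge q/2 .$$
By Section 6.1, $E(-T)=O(1)$. Integrating gives $E=O(\eta^K\langle s\rangle^{c+1})$ for $-T/2\le s\le T$.

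Substitution in (6.9) gives the expansion. Its first correction is $-q\psi_1/2=\kappa(u+q)'/2$, as claimed. ∎

### 6.4 The upper zone: proof of Proposition 4.2

Let $\mathsf H=H$ for $\beta=2$ and $\mathsf H=H_1/2$ for $\beta=1$. We claim that
$$-D\log\mathsf H=\frac\beta2\,\frac{\widehat\Gamma}{\epsilon\xi},\qquad \widehat\Gamma=1+\epsilon(1-\xi+\xi\widehat f\,),\tag{6.10}$$
where $\widehat f$ has an expansion to all orders in $\epsilon$ over $\mathscr R^+$. For $\beta=2$ this is Lemma 6.1.

For $\beta=1$, equation (5.1) gives
$$D\psi=\frac{\sqrt{e_2}}{2\Gamma}-\sqrt\mu\,\sinh\psi\le1 .$$
By Section 6.3, $\psi=O(1)$ at $s_*$. So $e^\psi\le Cs$, and $\sqrt\mu\,e^\psi=O(\epsilon^K)$ by Lemma 6.1. Using (6.5), we get (6.10) with
$$\widehat f=-e_1+\frac{\Psi(\epsilon\xi/\Gamma)+\sqrt{e_2}}\Gamma+O(\epsilon^K),\qquad\widehat f_0=e_3+\sqrt{e_2}.$$
Also $H/H_1\le\sqrt\mu\,e^\psi=O(\epsilon^K)$.

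In both cases, therefore,
$$-\log P_\beta^-=W\,(1+O(\epsilon^K)),\qquad W=\int_x^1\frac{\mathsf H}\pi .$$
The leading terms $\widehat f_0$ equal $D\log(\Lambda^2/x)$ for $\beta=2$ and $D\log(\Lambda e^{2\vartheta}/x)$ for $\beta=1$. Integrating (6.10) gives
$$\frac{\mathsf H}\Lambda=\text{const}\cdot Q_\beta^+\exp\Big(\frac\beta2\int_x^1\frac{\widehat f-\widehat f_0}w\Big).\tag{6.11}$$

Now write $W=2\mathsf H\Omega/(\beta\Lambda)$. Then
$$\Big(\widehat\Gamma+\frac{\epsilon\xi(1+e_2)}\beta\Big)\Omega=1+\frac2\beta\,\epsilon\xi\,D\Omega,\qquad\Omega(1)=\frac1{\widehat\Gamma(1)}.$$
This has a formal solution $1+\sum_{i\ge1}\epsilon^i\Omega_i$ over $\mathscr R^+$. Let $E$ be the error after the terms with $i<K$, divided by $\epsilon^K$. Then $E(1)=O(1)$, and
$$(1+O(\epsilon))E=\frac2\beta\,\epsilon\xi\,DE+O(1).$$
If $|E|$ is largest at a point other than $1$, then $E\,DE\le0$ there. Hence $E=O(1)$.

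In particular $W\le C\mathsf H/\Lambda\le C\mu^{\beta/2}$. By Lemma 6.1, this gives the stated bound on $-\log P_\beta^-$, and also $P_\beta^+=W(1+O(\epsilon^K))$. Combine (6.11) with the expansion of $\log\Omega$. Since $D(\epsilon^i\mathscr R^+)\subset\epsilon^i\mathscr R^+$, each term has the form of $\Phi_i^+$, up to an additive constant. ∎

## 7 Conclusion

For real and complex Jacobi ensembles with $\min(p,m-p)$ large, both tail probabilities of $\theta_{\max}$ are determined at every threshold, with relative error of any prescribed polynomial order. The series are asymptotic, and we make no claim about their convergence. The constants, including $N_0$, have not been evaluated numerically.

Two questions are not addressed here. One is the extension to other values of $\beta$. The other is the analogous result for the $k$-th largest eigenvalue, where the convexity in Lemma 5.2 would need a replacement.

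## Appendix A. The first complex correction

Put $Y=q^2$, $\ell=u+sY$ and $k_*=k_0-k_1$. Then
$$u''^2=4Y(\ell+Y^2),\qquad u'''=-2\ell-2sY-6Y^2 .$$
By (5.5), $u_1=u\phi_1$ solves
$$\mathcal Lu_1:=2u''u_1''-2u'''u_1'-4Yu_1=4k_2\ell^2+4k_*\ell Y^2-8k_*sY(\ell+Y^2).$$
Direct differentiation gives
$$\begin{aligned}\mathcal L(su)&=-4Yu''-4s^2Y^2+4\ell^2+12\ell Y^2-16sY^3,\\ \mathcal L(s^2u')&=-4Yu''-4s^2Y^2+24s\ell Y+8sY^3,\\ \mathcal L(2uu'+u'')&=-8Yu''-8s^2Y^2-8\ell^2+16\ell Y^2+16s\ell Y-16sY^3 .\end{aligned}$$
Hence
$$u_1=(k_*+2\alpha)su+\alpha s^2u'-\gamma_2(2uu'+u'')$$
is a solution. It is the right one, because $u_1/u\in\mathscr P$. The first correction to $U/\varpi$ is therefore
$$u_1-k_*su=\big(\alpha s^2u-\gamma_2(u^2+u')\big)'=(\mathcal E_2/F_2)' .$$
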